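\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Lip}{c_{\mathrm{Lip}}}
\newcommand{\LW}{\mathrm{L}^2(\Omega,W)}
\newcommand{\runin}[1]{\par\smallskip\textit{#1.}\quad}

\begin{document}

\title[A Short Proof for Multilevel Stochastic Gradient Descent]
{A Short Convergence and Complexity Proof\\ for Multilevel Stochastic Gradient Descent}
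\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Baumgarten and
Schneiderhan on the linear convergence and the $\epsilon$-cost of multilevel
stochastic gradient descent. We assume a strongly convex objective with
Lipschitz gradient on a closed convex set, and rates $\alpha,\beta,\gamma$ for
bias, variance and cost, with constants bounded along the iteration. One
explicit formula fixes all batches in advance. Convergence then follows from a
one-line induction, and the cost from geometric sums. The cost bound is that of
a single multilevel Monte Carlo estimate, including a term
$\epsilon^{-\gamma/\alpha}$. This term is absorbed under the standard condition
$2\alpha\ge\min\{\beta,\gamma\}$, on which the original proof relies, and it
cannot be dropped in general.
\end{abstract}

\maketitle

\section{Introduction}

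When a partial differential equation (PDE) with random input data is to be
controlled, the gradient of the objective is an expectation of PDE solutions.
It can only be estimated, and an optimization method needs many such estimates.
Multilevel stochastic gradient descent (MLSGD) computes them with the multilevel
Monte Carlo (MLMC) method~\cite{CGST,Giles08,Giles15}. For strongly convex
problems with Lipschitz gradient, and under MLMC rate assumptions, the main
theorem of Baumgarten and Schneiderhan~\cite[Theorem~5.2]{BS} states that
suitable batches and step sizes give linear convergence, at a total cost of the
same order as one MLMC estimate.

The proof in~\cite{BS} makes the gradient tolerance proportional to the current,
unknown error. It expands the squared error, estimates the mixed terms, tracks
an auxiliary undiscretized control, and tunes the step size jointly with the
proportionality factor. It then imports the MLMC complexity theorem and,
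following~\cite{VV}, sums the cost in each of three regimes. The later
risk-averse analysis~\cite[Section~3]{BGSV} avoids the auxiliary control, but
keeps a relative tolerance and the other steps. As noted there, such tolerances
are random, so that the expected cost involves their negative moments. The cost
bound of~\cite{BGSV} is therefore stated for an idealized algorithm.

Tolerances prescribed in advance are familiar from inexact gradient
methods~\cite{FS,SLB}. The work closest to our argument is that of Weissmann,
Wilson and Zech~\cite{WWZ}, who use the same perturbed contraction inequality as
we do. They assume a power law for the cost of accuracy, unroll the recursion,
and solve a constrained minimization problem for levels that depend on the final
accuracy. Prescribed multilevel batches also appear in~\cite{DM,MNT}, with
decreasing step sizes and algebraic rates, and randomized multilevel oracles are
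studied in~\cite{PJ}.

None of the tools below is new. The contraction estimate is classical for
variational inequalities~\cite{LS}, geometric tolerances are used
in~\cite{FS,SLB,WWZ}, and the allocation of samples to levels is that of
Giles~\cite{Giles15}. Our contribution is to arrange them into a complete proof
that needs neither the coupling of tolerance and error in~\cite{BGSV,BS} nor the
optimization of levels in~\cite{WWZ}. It has the following features.

\runin{One explicit schedule}
Step $k$ uses the batch~\eqref{eq:batch} with tolerance $\rho^k$. This batch
does not depend on the iterates, on the final accuracy or on the number of
steps. Its error and cost are computed directly in Lemma~\ref{lem:batch}, so no
complexity theorem is quoted.

\runin{No mixed terms and one case distinction}
The gradient error enters the iteration through the triangle inequality alone.
The three cost regimes appear only at the end of the proof of
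Theorem~\ref{thm:main}, when one geometric sum is evaluated.

\runin{Explicit hypotheses}
The cost proof in~\cite{BS} uses two conditions that its statement does not list:
the MLMC constants are bounded in $k$, and $2\alpha\ge\min\{\beta,\gamma\}$. We
assume the first. Our bound holds without the second and reduces to the bound
of~\cite{BS} under it. Section~\ref{sec:discussion} shows that linear
convergence needs neither condition, and that the reduced cost bound can fail
without the second.

\section{Assumptions and Notations}

Let $W$ be a separable Hilbert space and $Z\subseteq W$ a non-empty, closed and
convex set. The projection $\pi_Z$ onto $Z$ is nonexpansive, and
$\pi_Z(\mathbf{w})$ is the unique $\mathbf{y}\in Z$ with
$\langle\mathbf{y}-\mathbf{w},\bz-\mathbf{y}\rangle_W\ge0$ for all $\bz\in Z$.
Random variables live on a probability space $(\Omega,\mathcal F,\mathbb P)$.
Constants hidden in $\lesssim$ are independent of the step, the level and the
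tolerances $\delta$ and $\epsilon$.

\subsection{Optimization Problem}

For a target $\bd\in W$, a weight $\lambda\ge0$ and a random linear PDE operator
$\mathcal G[\omega]$, the task is to minimize
\[
  J(\bz)\coloneqq\tfrac12\,\EE\big[\|\bu-\bd\|_W^2\big]+\tfrac\lambda2\|\bz\|_W^2
  \quad\text{over }\bz\in Z,\quad\text{where }\mathcal G[\omega]\bu=\bz .
\]
As in~\cite[Section~2.1]{BS}, the gradient is
$\nabla J(\bz)=\lambda\bz-\EE[\bq]$, where the adjoint $\bq$ solves
$\mathcal G^*[\omega]\bq=\bd-\bu$. We keep conditions (2.3), (2.5) and (2.6)
of~\cite{BS}.

\begin{assumption}\label{ass:opt}
There are $0<\mu\le\Lip$ such that, for all $\bz,\bz'\in Z$,
\begin{align*}
  \langle\nabla J(\bz)-\nabla J(\bz'),\bz-\bz'\rangle_W&\ge\mu\|\bz-\bz'\|_W^2,\\
  \|\nabla J(\bz)-\nabla J(\bz')\|_W&\le\Lip\|\bz-\bz'\|_W .
\end{align*}
The solution $\bz^*\in Z$ satisfies
$\langle\nabla J(\bz^*),\bz-\bz^*\rangle_W\ge0$ for all $\bz\in Z$.
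\end{assumption}

\subsection{Approximation}

We regard the finite element spaces of mesh width $h_\ell=h_02^{-\ell}$ as
subspaces of $W$, so prolongations are not written. The computed control in step
$k$, called $\bz_L^{(k)}$ in~\cite{BS}, is denoted by $\bz^{(k)}$. It takes values
in $Z$ and is measurable with respect to the history $\mathcal F_k$ of the
preceding steps. We write $\EE_k\coloneqq\EE[\,\cdot\mid\mathcal F_k]$.

Let $\bq^{(k)}$ be the exact adjoint for this control and a fresh random input,
so that $\nabla J(\bz^{(k)})=\lambda\bz^{(k)}-\EE_k[\bq^{(k)}]$. Let
$\bq_\ell^{(k)}$ be its approximation on level $\ell$, including any restriction
of the control to that level. The level differences are
\[
  \bp_0^{(k)}\coloneqq\bq_0^{(k)},\qquad
  \bp_\ell^{(k)}\coloneqq\bq_\ell^{(k)}-\bq_{\ell-1}^{(k)}\quad(\ell\ge1).
\]

\begin{assumption}\label{ass:mlmc}
There are $c,\alpha,\beta,\gamma>0$ such that in every step $k$, with finest
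level $L$, and for $0\le\ell\le L$, almost surely
\begin{align}
  \big\|\EE_k[\bq_L^{(k)}-\bq^{(k)}]\big\|_W&\le c\,2^{-\alpha L},\label{eq:bias}\\
  \EE_k\big[\|\bp_\ell^{(k)}-\EE_k[\bp_\ell^{(k)}]\|_W^2\big]&\le c^2\,2^{-\beta\ell},\label{eq:var}\\
  \text{cost of one sample of }\bp_\ell^{(k)}&\le c\,2^{\gamma\ell}.\label{eq:cost}
\end{align}
\end{assumption}

\begin{remark}
These are conditions (2.13a), (2.13b) and (2.14) of~\cite{BS}, with (2.15) in
place of (2.14) if cost means memory. Two points need a comment.
\begin{enumerate}
\item The constants in~\cite{BS} carry an index $k$. The cost proof there sums
over $k$ with a single hidden constant, which presupposes that they are bounded.
Unbounded constants are treated in Section~\ref{sec:discussion}.

\item In~\cite{BS}, the exact adjoint belongs to an auxiliary control in $Z$.
By (2.16) there, it lies within $\mathcal O(h_\ell^{\alpha_\bz})$ of the control
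on level $\ell$. On all sufficiently fine levels the latter is the iterate
itself. Letting $\ell\to\infty$ thus identifies the auxiliary control with
$\bz^{(k)}$, and~\eqref{eq:bias} holds with the exponent $\alpha=\alpha_\bq$
of~\cite{BS}.

One may instead read (2.16) as a condition only on the levels in use. Since
$\bz\mapsto\EE[\bq]=\lambda\bz-\nabla J(\bz)$ is Lipschitz on $Z$, the triangle
inequality then gives~\eqref{eq:bias} with
$\alpha=\min\{\alpha_\bq,\alpha_\bz\}$. Nothing proved in~\cite{BS} is lost in
this reading, because its Lemma~5.1 selects the finest level by means of (2.16),
that is, with the rate $\alpha_\bz$.
\end{enumerate}
\end{remark}

\section{Multilevel Monte Carlo}

Given a batch $\{M_\ell\}_{\ell=0}^L$, the gradient estimator in step $k$ and its
error are
\begin{equation}\label{eq:estimator}
  \bg^{(k)}\coloneqq\lambda\bz^{(k)}
   -\sum_{\ell=0}^L\frac1{M_\ell}\sum_{m=1}^{M_\ell}\bp_\ell^{(m,k)},
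  \qquad
  \br^{(k)}\coloneqq\bg^{(k)}-\nabla J(\bz^{(k)}).
\end{equation}
Conditionally on $\mathcal F_k$, the samples $\bp_\ell^{(m,k)}$ are independent
over all $(\ell,m)$ and distributed as $\bp_\ell^{(k)}$. As in~\cite{BS}, the cost
$\mathrm C_k$ of the step is the total cost of its samples. For a tolerance
$\delta\in(0,1]$ we choose
\begin{equation}\label{eq:batch}
\begin{gathered}
  L(\delta)\coloneqq\big\lceil\alpha^{-1}\log_2\delta^{-1}\big\rceil,\qquad
  S(\delta)\coloneqq\sum_{\ell=0}^{L(\delta)}2^{(\gamma-\beta)\ell/2},\\
  M_\ell(\delta)\coloneqq\big\lceil\delta^{-2}S(\delta)\,2^{-(\beta+\gamma)\ell/2}\big\rceil .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:batch}
Under Assumption~\ref{ass:mlmc}, the batch~\eqref{eq:batch} gives
\[
  \|\br^{(k)}\|_{\LW}\le\sqrt2\,c\,\delta
  \qquad\text{and}\qquad
  \mathrm C_k\lesssim\delta^{-\gamma/\alpha}+\delta^{-2}S(\delta)^2 .
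\]
\end{lemma}

\begin{proof}
We omit the argument $\delta$. Since $\sum_{\ell=0}^L\bp_\ell^{(k)}=\bq_L^{(k)}$,
\[
  -\br^{(k)}=\EE_k[\bq_L^{(k)}-\bq^{(k)}]
  +\sum_{\ell=0}^L\sum_{m=1}^{M_\ell}
   \frac{\bp_\ell^{(m,k)}-\EE_k[\bp_\ell^{(k)}]}{M_\ell}.
\]
The first term is $\mathcal F_k$-measurable, and the others are independent and
centered given $\mathcal F_k$. All terms are therefore orthogonal in $\LW$.
By~\eqref{eq:bias}, \eqref{eq:var} and $\lceil x\rceil\ge x$,
\[
  c^{-2}\|\br^{(k)}\|_{\LW}^2
  \le2^{-2\alpha L}+\sum_{\ell=0}^L\frac{2^{-\beta\ell}}{M_\ell}
  \le\delta^2+\frac{\delta^2}{S}\sum_{\ell=0}^L2^{(\gamma-\beta)\ell/2}
  =2\delta^2 .
\]
By~\eqref{eq:cost}, $\lceil x\rceil\le1+x$ and $2^L\le2\delta^{-1/\alpha}$,
\[
  c^{-1}\mathrm C_k\le\sum_{\ell=0}^LM_\ell2^{\gamma\ell}
  \le\sum_{\ell=0}^L2^{\gamma\ell}+\delta^{-2}S^2
  \lesssim\delta^{-\gamma/\alpha}+\delta^{-2}S^2 .\qedhere
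\]
\end{proof}

\section{Multilevel Stochastic Gradient Descent}

\subsection{Algorithm}

Fix any step size $t$ and any rate $\rho$ with
\begin{equation}\label{eq:parameters}
  0<t<2\mu/\Lip^2,\qquad
  \kappa\coloneqq\big(1-2t\mu+t^2\Lip^2\big)^{1/2}<\rho<1 .
\end{equation}
The first condition ensures $\kappa<1$. Starting from $\bz^{(0)}\in Z$, step
$k=0,1,\dots$ computes $\bg^{(k)}$ with the batch
$M_{k,\ell}\coloneqq M_\ell(\rho^k)$, $0\le\ell\le L(\rho^k)$, and sets
\begin{equation}\label{eq:iteration}
  \bz^{(k+1)}\coloneqq\pi_Z\big(\bz^{(k)}-t\,\bg^{(k)}\big).
\end{equation}
This is the MLSGD iteration of~\cite{BS}. As in Lemma~5.1 and Section~6 there,
the finest level grows as the tolerance decreases.

\subsection{Analysis}

\begin{theorem}[Convergence and $\epsilon$-cost]\label{thm:main}
Let Assumptions~\ref{ass:opt} and~\ref{ass:mlmc} hold, and choose $t$, $\rho$ and
the batches as above. Then the errors
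$e_k\coloneqq\|\bz^{(k)}-\bz^*\|_{\LW}$ satisfy
\begin{equation}\label{eq:linear}
  e_k\le R\rho^k\quad\text{for all }k\ge0,\qquad
  R\coloneqq\max\Big\{1,\;e_0,\;\frac{\sqrt2\,c\,t}{\rho-\kappa}\Big\}.
\end{equation}
For $0<\epsilon<\mathrm e^{-1}$, let $K$ be the first index with
$R\rho^K<\epsilon$. Then $e_K<\epsilon$, and the cost
$\mathrm C_\epsilon\coloneqq\sum_{k<K}\mathrm C_k$ of computing $\bz^{(K)}$
satisfies, almost surely,
\begin{equation}\label{eq:total}
  \mathrm C_\epsilon\lesssim\epsilon^{-\gamma/\alpha}+
  \begin{cases}
    \epsilon^{-2}&\beta>\gamma,\\
    \epsilon^{-2}(\log\epsilon)^2&\beta=\gamma,\\
    \epsilon^{-2-(\gamma-\beta)/\alpha}&\beta<\gamma.
  \end{cases}
\end{equation}
If $2\alpha\ge\min\{\beta,\gamma\}$, the term $\epsilon^{-\gamma/\alpha}$ can be
omitted.
\end{theorem}

\begin{proof}
\textit{(i) Convergence.} For $\bz\in Z$, Assumption~\ref{ass:opt} gives
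\[
  \big\|\bz-\bz^*-t\big(\nabla J(\bz)-\nabla J(\bz^*)\big)\big\|_W^2
  \le(1-2t\mu+t^2\Lip^2)\,\|\bz-\bz^*\|_W^2 ,
\]
and it also gives $\bz^*=\pi_Z(\bz^*-t\nabla J(\bz^*))$. Subtract this identity
from~\eqref{eq:iteration}. Since $\pi_Z$ is nonexpansive and
$\bg^{(k)}=\nabla J(\bz^{(k)})+\br^{(k)}$, we obtain
\[
  \|\bz^{(k+1)}-\bz^*\|_W\le\kappa\,\|\bz^{(k)}-\bz^*\|_W+t\,\|\br^{(k)}\|_W .
\]
Take $\mathrm L^2(\Omega)$-norms and apply Lemma~\ref{lem:batch}. If
$e_k\le R\rho^k$, then
\[
  e_{k+1}\le\kappa e_k+\sqrt2\,c\,t\rho^k
  \le\kappa R\rho^k+(\rho-\kappa)R\rho^k=R\rho^{k+1}.
\]
As $e_0\le R$, this proves~\eqref{eq:linear} by induction.

\smallskip
\textit{(ii) Cost.} Put $\delta\coloneqq\epsilon/R$. For $k<K$ we have
$\rho^k\ge\delta$. Hence $S(\rho^k)\le S(\delta)$, and
$\sum_{k<K}\rho^{-ak}\le\delta^{-a}/(1-\rho^a)$ for every $a>0$. By
Lemma~\ref{lem:batch},
\[
  \mathrm C_\epsilon
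  \lesssim\sum_{k<K}\big(\rho^{-k\gamma/\alpha}+\rho^{-2k}S(\delta)^2\big)
  \lesssim\epsilon^{-\gamma/\alpha}+\epsilon^{-2}S(\delta)^2 .
\]
The geometric sum $S(\delta)$ is bounded if $\beta>\gamma$, equals
$L(\delta)+1\lesssim|\log\epsilon|$ if $\beta=\gamma$, and is
$\lesssim2^{(\gamma-\beta)L(\delta)/2}\lesssim\epsilon^{-(\gamma-\beta)/(2\alpha)}$
if $\beta<\gamma$. This proves~\eqref{eq:total}. Finally,
$2\alpha\ge\min\{\beta,\gamma\}$ is equivalent to
$\gamma/\alpha\le2+\max\{\gamma-\beta,0\}/\alpha$, in which case the second term
of~\eqref{eq:total} dominates the first.
\end{proof}

\subsection{Properties and Discussion}\label{sec:discussion}

The following two observations are not needed for the proof. They concern the
two conditions that are implicit in~\cite{BS}.

\runin{Step-dependent constants}
Suppose that Assumption~\ref{ass:mlmc} holds only with constants $c_k\ge1$,
possibly unbounded. With the tolerance $\rho^k/c_k$ in step $k$,
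Lemma~\ref{lem:batch} gives $\|\br^{(k)}\|_{\LW}\le\sqrt2\rho^k$. Part~(i) then
proves~\eqref{eq:linear} with $c$ replaced by $1$. So the convergence statement
of~\cite[Theorem~5.2]{BS} holds for arbitrary such constants and all positive
rates.

\runin{The condition on the rates}
Theorem~5.2 of~\cite{BS} states~\eqref{eq:total} without its first term. The
proof there quotes~\cite[Theorem~1]{CGST}, which assumes
$2\alpha\ge\min\{\beta,\gamma\}$. Without this condition the term can be
unavoidable, as the following example shows.

Take $W=\mathrm L^2(0,1)$, the deterministic operator $\mathcal G\bu=-\bu''$ with
zero boundary values, $\lambda=1$, $\bd=\sin(\pi x)$, $Z=\{|\bz|\le1\}$ and
$\bz^{(0)}=0$. Assumption~\ref{ass:opt} holds with
$\bz^*=\pi^2(1+\pi^4)^{-1}\sin(\pi x)$. Let the solver on level $\ell$ return the
averages of the exact adjoint over $2^\ell$ equal cells, at cost $2^{3\ell}$.
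The adjoints are bounded in $\mathrm H^1(0,1)$ uniformly over $Z$, and all
variances vanish. Thus Assumption~\ref{ass:mlmc} holds with
$(\alpha,\beta,\gamma)=(1,4,3)$.

Here $\pi_Z$ acts pointwise. For any step sizes and batches, $\bz^{(K)}$ is
therefore piecewise constant on the finest level $L$ used so far. The slope of
$\bz^*$ is bounded away from zero on $(0,\frac14)$, so
$\|\bz^{(K)}-\bz^*\|_W\gtrsim2^{-L}$. Even if $L$ is random, $e_K<\epsilon$ with
small $\epsilon$ forces, by Jensen's inequality, an expected cost of at least
\[
  \EE[2^{3L}]\ge\big(\EE[2^{-2L}]\big)^{-3/2}\gtrsim\epsilon^{-3}
  =\epsilon^{-\gamma/\alpha}.
\]
This is not $\mathcal O(\epsilon^{-2})$, although $\beta>\gamma$.

\section{Outlook and Conclusion}

Under Assumptions~\ref{ass:opt} and~\ref{ass:mlmc}, the analysis of MLSGD reduces
to orthogonality of the samples, a perturbed contraction and geometric sums.
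Because the batches are deterministic, the cost bound holds for almost every run
and requires no lower bound on the error. Like~\cite[Theorem~5.2]{BS}, the result
establishes the existence of suitable batches and step sizes. It does not cover
the adaptive rules of~\cite[Section~6]{BS}, which estimate these quantities
during the run and call for a separate analysis.

\end{document}
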